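# Limit Cycles and Chaos in Principal Component Analysis Without Recurrent Neural Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minden, Pehlevan, and Chklovskii removed the recurrent dynamics from a similarity matching network for Principal Component Analysis (PCA) by replacing the inverse of its lateral weight matrix with a first-order Taylor expansion. They proved that this preserves the stable fixed points. Here we show that it does not preserve convergence, even when the Taylor error is arbitrarily small at all times. For every ratio of learning rates, there are input covariances and distinct symmetry-breaking weights, both close to the identity, for which the offline dynamics has a stable periodic orbit ($K\ge4$ outputs) or a strange attractor ($K\ge6$). For suitable parameters of this kind and sufficiently many inputs, the network started from its standard random initialization finds the principal subspace but never converges, with probability at least $1-e^{-cK}$. So does the online algorithm with small steps, whereas the offline network with exact inversion converges with probability close to one. In the same regime, we also bound what further Taylor terms can achieve. For $K\ge3$ and top eigenvalues spread by $\varepsilon$, recovering the components with $p$ lateral passes requires, in the worst case, a weight separation of order $\varepsilon^{p+1}$, and this order suffices.

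## I. Introduction

A neural circuit that processes a fast sensory stream has little time to settle between inputs. Similarity matching networks learn principal subspaces with local rules [2], [3], but they compute each output by running lateral dynamics to equilibrium, which amounts to inverting the lateral weight matrix. Minden, Pehlevan, and Chklovskii [1] avoid this step. They assign distinct weights to the output neurons, so that the lateral matrix is diagonal at the solution, and then expand its inverse to first order about the diagonal. One lateral pass replaces the recurrent dynamics.

The guarantee for this network is local: stable fixed points of the exact network remain stable [1, Theorem 3]. The authors observe convergence numerically, point out that it entails the pruning of lateral connections, and leave a convergence theory for future work. One might expect such a theory to hold at least while the lateral matrix stays nearly diagonal, since the two networks then differ only at second order.

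In this paper we show that this expectation fails. The truncation error exerts a small torque on the neural filters within the principal subspace. This torque is not a gradient, and it can balance the torque from the weights. We use it to construct stable oscillations and strange attractors, and to make non-convergence the likely outcome of random initialization. We also find, for every order of truncation, the weight separation at which the truncation starts to prevent recovery of the components. All examples have nearly equal top eigenvalues and nearly equal weights, and satisfy the spectral and weight assumptions of [1].

The closest work concerns exact inversion with equal weights. Lipshutz and Lipshutz [4] prove convergence from almost every initialization when feedforward and lateral synapses learn at the same rate. Centorrino, Bullo, and Russo [5] treat separated time scales, subject to two conjectures. Symmetry breaking by weights goes back to Oja, Ogawa, and Wangviwattana [6] and Xu [7], and is closely related to Brockett's double-bracket flow [8]. Bao et al. [9] show that it is slow in regularized linear autoencoders. We know of no earlier example of non-convergence for the network of [1]. We take the method of proving chaos by locating a nilpotent equilibrium from Ibáñez, Rodríguez, and their coauthors [12]–[14].

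## II. Problem Formulation

We write $\|\cdot\|$ for the Frobenius norm and $[A,B]=AB-BA$. The diagonal and off-diagonal parts of $M$ are $M_{\rm d}$ and $M_{\rm o}$, and $\mathbb O_K$ is the orthogonal group.

### A. Dynamical Systems

The network has feedforward weights $W\in\mathbb R^{K\times N}$ and symmetric lateral weights $M\in\mathbb R^{K\times K}$. With $p\ge1$ lateral passes, its output is $y=Fx$, where $F=AW$ and

$$A=A_p(M)=\sum_{j=0}^{p}(-M_{\rm d}^{-1}M_{\rm o})^jM_{\rm d}^{-1}.$$

Exact inversion is denoted by $p=\infty$, so that $A_\infty(M)=M^{-1}$. For input covariance $C$, a positive diagonal weight matrix $\Lambda$, and $\tau>0$, the offline dynamics is

$$W'=AWC-W,\qquad \tau M'=AWCW^\top A-\Lambda M\Lambda, \tag{1}$$

where primes denote derivatives in time $s$. The iteration-free projection network of [1] is the case $p=1$.

At a *PCA fixed point*, $M$ is diagonal and the rows of $\Lambda^{-1}F$ are the top $K$ unit eigenvectors of $C$, ordered like the weights. The *standard initialization* is that of [1]: $M=I$, and $W$ has independent $\mathcal N(0,1/N)$ entries.

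### B. Parameters

We work in an eigenbasis of $C$, split $W=(W_1,W_2)$ after $K$ columns, and take

$$C=\begin{pmatrix}I_K-\varepsilon H&0\\0&C_2\end{pmatrix},\qquad \Lambda=I-\frac{\eta}{2}L. \tag{2}$$

Here $H$, $L$, and $C_2$ are diagonal, and $0\prec C_2\prec I$. We call $H$ or $L$ *simple* if its diagonal entries are distinct. If both are simple and $\varepsilon,\eta>0$ are small, then the top $K+1$ eigenvalues of $C$ are distinct and so are the weights. These are the assumptions of [1], up to relabeling the neurons.

Results about random initialization involve a tolerance $\delta>0$. Such a result holds *for wide, nearly isotropic inputs* if there are $N_0$ and $\zeta>0$, depending on $K,p,\tau,\delta$, such that it holds whenever $N\ge N_0$ and $C_2\succeq(1-\zeta)I$. Thresholds on $\varepsilon$ and $\eta$ may depend on all the other data.

## III. Results

We first reduce (1) to a flow on $\mathbb O_K$ and then study that flow. Proofs are in the appendix.

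### A. Slow Dynamics

**Lemma 1.** *Fix $1\le p\le\infty$, $\tau>0$, $C_2$, a bounded set of pairs $(H,L)$, and a finite order of smoothness. For small $\varepsilon,\eta$, the system (1)–(2) has an attracting invariant manifold, parametrized by $Q\in\mathbb O_K$, on which*

$$W_2=0,\qquad W_1=Q+O(|\varepsilon|+|\eta|),\qquad M=I-\varepsilon\big(Z+O(|\varepsilon|+|\eta|)\big),$$

*where $Z=QHQ^\top$. The flow on it is*

$$Q'=-\frac{\varepsilon}{2}\big(\eta S_1+\varepsilon^{p+1}S_2\big)Q. \tag{3}$$

*The skew matrices $S_1,S_2$ have the prescribed smoothness in $(Q,H,L,\varepsilon,\eta)$. At $\varepsilon=\eta=0$ they equal $[Z,L]$ and $[Z,Z_{\rm o}^{p+1}]$, respectively. For $p=\infty$ the second term is absent.*

We call this manifold the *slow manifold*. For $p=1$ and $\eta=\varepsilon^2$, rescaling time by $\varepsilon^3/2$ and letting $\varepsilon\to0$ gives the *reduced flow*

$$\dot Q=-\Omega Q,\qquad \dot Z=[Z,\Omega],\qquad \Omega=[Z,L+Z_{\rm o}^2]. \tag{4}$$

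Without the term $Z_{\rm o}^2$, this is Brockett's gradient flow, which diagonalizes $Z$. The reduced flow does not depend on $\tau$, so adjusting the learning rates cannot remove the extra term.

### B. Oscillation and Chaos

A *strange attractor* is a compact invariant set that contains a dense orbit with a positive Lyapunov exponent and whose stable set has nonempty interior.

**Theorem 1.** *Let $p=1$ and $\eta=\varepsilon^2$, and fix any $\tau>0$ and $C_2$.*

*(a) For $K\ge4$ there are simple $H,L$ such that, for all small $\varepsilon>0$, the network has an exponentially stable nonconstant periodic orbit. The orbit persists on an open set of pairs $(C,\Lambda)$.*

*(b) For $K\ge6$ and all small $\varepsilon>0$, there are simple $H,L$, bounded independently of $\varepsilon$, for which the network has a strange attractor.*

*On these attractors $M_{\rm o}\ne0$ and $\|M-I\|=O(\varepsilon)$.*

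### C. Random Initialization

The next lemma shows that the standard initialization samples the slow manifold uniformly.

**Lemma 2.** *Let $1\le p\le\infty$ and $\varepsilon=\eta=0$. For wide, nearly isotropic inputs, there is an event of probability at least $1-\delta$ on which the solution from the standard initialization satisfies $\|M(s)-I\|<\delta$ for all $s\ge0$ and converges to a point $((Q_\infty,0),I)$. Conditional on this event, $Q_\infty$ is Haar distributed on $\mathbb O_K$.*

By placing many four-neuron oscillators in one network, we can make it unlikely that all of them come to rest.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For each $K\ge4$ there are simple $H,L$ such that, for every $\tau,\delta>0$, for wide, nearly isotropic inputs, and for all small $\varepsilon>0$ with $\eta=\varepsilon^2$, the standard initialization gives the following outcomes.*

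*(a) For $p=1$, with probability at least $1-e^{-cK}$, the solution exists for all time and has no limit. On the same event,*

$$\sup_{s\ge0}\|M(s)-I\|\le\delta,\qquad W_2(s)\to0,\qquad \liminf_{s\to\infty}\|M_{\rm o}(s)\|>0.$$

*(b) For $p=\infty$, with probability at least $1-\delta$, the solution converges to a PCA fixed point.*

In (a), the filters find the principal subspace and keep moving inside it, and the lateral connections are never all pruned. The Taylor error is $O(\delta^2)$ throughout.

### D. Additional Lateral Passes

Equation (3) suggests that, with $p$ passes, the critical weight separation has order $\varepsilon^{p+1}$. This is correct in both directions.

**Theorem 3.** *Fix $K\ge3$ and $\tau,\delta>0$, and use the standard initialization with wide, nearly isotropic inputs.*

*(a) Let $1\le p\le\infty$ and let $H,L$ be simple. There is $r>0$ such that, if $0<\varepsilon,\eta<r$ and $\varepsilon^{p+1}\le r\eta$, the solution converges to a PCA fixed point with probability at least $1-\delta$. For $p=\infty$ the condition $\varepsilon^{p+1}\le r\eta$ is omitted.*

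*(b) Let $1\le p<\infty$. There is a simple $H$ such that every $L$ admits $r>0$ with the following property. If $0<\varepsilon<r$ and $0<\eta\le r\varepsilon^{p+1}$, then with probability at least $1-\delta$,*

$$\limsup_{s\to\infty}\max_{i\le K}\Big|F_{iK}(s)^2-\frac1K\Big|\le\delta,\qquad \liminf_{s\to\infty}\|M_{\rm o}(s)\|>0.$$

At a PCA fixed point, the $K$th component belongs to a single neuron. In (b), all neurons share it almost equally. Thus no finite number of passes recovers the components for all distinct weights.

### E. Online Algorithm

Algorithm 1 of [1] computes $y_t=A_1(M)Wx_t$ and updates

$$W\leftarrow W+\alpha_t(y_tx_t^\top-W),\qquad M\leftarrow M+\tau^{-1}\alpha_t(y_ty_t^\top-\Lambda M\Lambda).$$

**Theorem 4.** *Fix parameters as in Theorem 2. Let the inputs be i.i.d., independent of the standard initialization, with $\mathbb E\,xx^\top=C$ and finite fourth moment. There is $a>0$ such that, for all deterministic positive steps with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2\le a$, the following holds with probability at least $1-e^{-cK}$. The iterates have no limit, $W_2\to0$, and $\liminf_t\|M_{\rm o}\|>0$.*

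This covers the schedules $\alpha_t=\alpha/(t_0+t)$ with $t_0$ large.

## IV. Explicit Examples

The constructions rest on two small examples of the reduced flow, both of which can be checked by hand.

### A. An Invariant Family

Partition the neurons into *groups* of size one or two, and give the two neurons of a pair the same entry of $L$. Replace the two coordinate vectors of each pair by their normalized sum and difference. We call the vectors of the resulting basis *sites* and assign to them the entries $h_1<\dots<h_K$ of $H$.

In this basis, let $d_a$ be the average of the diagonal entries of $Z$ over the group of site $a$. Put $e_a=Z_{aa}-d_a$, and let $l_a$ be that group's entry of $L$. The matrix $Z_{\rm d}$ is still defined by the neuron basis. In the site basis it has diagonal entries $d_a$, and its only off-diagonal entries are those of $Z$ that join the two sites of a pair. Define

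$$\gamma_{ab}=l_b-l_a-(e_a+e_b)(d_b-d_a).$$

Choose disjoint *edges* $f=\{a,b\}$, with $a<b$ in different groups. We require that every site of a pair lie on an edge and that at most one pair connect any two edges. Let $\mathcal Z$ consist of the block-diagonal matrices with entry $h_a$ at each unmatched site and, on each edge, the block

$$\begin{pmatrix}h_a+w_f&\sqrt{z_f}\\ \sqrt{z_f}&h_b-w_f\end{pmatrix},\qquad z_f=w_f(\Delta_f-w_f),\quad \Delta_f=h_b-h_a,\quad 0<w_f<\Delta_f.$$

This block has eigenvalues $h_a$ and $h_b$.

**Lemma 3.** *The manifold $\mathcal Z$ is invariant under (4), and $\dot w_f=-2z_f\gamma_{ab}$ on it. Suppose that, at $w=0$, we have $\gamma_{ab}>0$ for all $a<b$ that lie in different groups and do not form an edge. Consider an equilibrium in $\mathcal Z$ at which, for each pair, $z_f$ is larger on the edge through its higher-numbered site than on the edge through its other site. If $w$ is small enough, all eigenvalues transverse to $\mathcal Z$ have negative real part. The smallness condition is locally uniform in the parameters.*

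Table I gives our examples. They have a shape parameter $\xi$, and at $\xi=0$, $w=0$ we have $\gamma_{ab}=0$ on every edge.

**Table I.** The two examples. The last row is evaluated at $\xi=0$, $w=0$.

| | Four neurons | Six neurons |
|---|---|---|
| Pairs | $\{1,3\}$ | $\{1,3\},\{4,6\}$ |
| $h$ | $-1,\ \frac15,\ 1,\ \frac{11}5+\xi$ | $-1,\ \frac15,\ 1,\ 29+\xi,\ \frac{61}2+\xi,\ 31+\xi$ |
| $l$ | $0,\ -\frac15,\ 0,\ \frac{11}5$ | $0,\ -\frac15,\ 0,\ 60,\ \frac{119}2,\ 60$ |
| Edges, in order | $\{1,2\},\{3,4\}$ | $\{1,2\},\{3,6\},\{4,5\}$ |
| Other $\gamma_{ab}$ | $\gamma_{14}=\frac{22}5$, $\gamma_{23}=\frac25$, $\gamma_{24}=\frac{12}5$ | $\gamma_{14}=120$, $\gamma_{15}=\gamma_{24}=90$, $\gamma_{16}=\gamma_{34}=60$, $\gamma_{23}=\frac25$, $\gamma_{25}=\frac{597}{10}$, $\gamma_{26}=\frac{152}5$, $\gamma_{35}=29$, $\gamma_{56}=1$ |

In each example the edges form a tree on the groups. By varying $L$, we can therefore set the numbers $\mu_f=2\gamma_{ab}|_{w=0}$ independently. The flow on $\mathcal Z$ becomes

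$$\dot w_f=z_f\big(G_f(w,\xi)-\mu_f\big),\qquad G_f=-2\big(\gamma_{ab}-\gamma_{ab}|_{w=0}\big). \tag{5}$$

Substitution gives $G=B(\xi)w+G^{(2)}(w)$. For four neurons,

$$B=\begin{pmatrix}\frac{16}5&\frac45\\[2pt]-\frac{16}5-\xi&-\frac45+\xi\end{pmatrix},\qquad G^{(2)}=\frac{w_2-w_1}{2}\begin{pmatrix}3w_1+w_2\\-w_1-3w_2\end{pmatrix}. \tag{6}$$

For six neurons,

$$B=\begin{pmatrix}\frac{16}5&\frac45&0\\[2pt]-32-\xi&-4&-28-\xi\\[2pt]0&-\frac12&\frac72\end{pmatrix},\qquad G^{(2)}=\frac12\begin{pmatrix}(w_2-w_1)(3w_1+w_2)\\(w_1+w_3)(w_1+2w_2-w_3)\\(w_2+w_3)(w_2-3w_3)\end{pmatrix}. \tag{7}$$

### B. Nilpotent Equilibria

Suppose that, at an equilibrium of a family of vector fields, the Jacobian has a single nilpotent Jordan block of size $n\in\{2,3\}$, and all its other eigenvalues have negative real part. Let $k$ span its kernel. At nearby states and parameters, let $\lambda^n+\chi_1\lambda^{n-1}+\dots+\chi_n$ be the factor of the characteristic polynomial belonging to the $n$ small eigenvalues. We call the equilibrium a *generic $n$-fold point* if:

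1. the directional derivatives $\partial_k\chi_{n-1}$ and $\partial_k\chi_n$ are nonzero;
2. the map (state, parameters) $\mapsto$ (vector field, $\chi_1,\dots,\chi_n$) is a submersion there.

**Lemma 4.** *With parameters $(\mu,\xi)$, the reduced flow has a generic 2-fold point with $\partial_k\chi_1\,\partial_k\chi_2<0$ for every $K\ge4$. It has a generic 3-fold point for every $K\ge6$. At these points $H$ is simple and $Z_{\rm o}\ne0$.*

Standard bifurcation results turn these two points into the attractors of Theorem 1.

## V. Discussion

The local stability theorem of [1] cannot be extended to convergence from almost every initialization under its own hypotheses. Assuming in addition that the learning rates are well separated, that $W$ keeps full rank, or that $M$ stays nearly diagonal does not help. A positive result needs a further restriction, such as a quantitative condition on the weights. In the nearly isotropic regime, Theorem 3 gives the order of that condition for every number of passes.

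In all our examples the principal subspace is learned correctly. The motion is, to leading order, a rotation of the outputs, which a Procrustes error such as the one in [1] factors out. What fails is the convergence of individual filters, and with it the uniqueness of the output and the pruning of lateral connections.

Our results are asymptotic. The oscillation has period of order $\varepsilon^{-3}$, we have not estimated $c$ or the smallness thresholds, and we make no claim about the parameters simulated in [1]. We have not settled whether three neurons can oscillate, whether oscillation occurs for every $p\ge2$, or whether the whitening network of [1] has nonstationary attractors.

## Appendix: Proofs

An *attracting set* is a compact, invariant, asymptotically stable set. We use three published results.

**Fact 1** [10]. Suppose a smooth family has, at parameter zero, a compact manifold of equilibria whose transverse eigenvalues have negative real part. For small parameters this manifold continues to an invariant manifold, with any prescribed finite smoothness jointly in the parameters. The continuation contains every invariant set in a fixed neighborhood. Orbits starting nearby remain nearby and converge exponentially to orbits on the manifold. The resulting asymptotic phase is continuous in the initial state and the parameters.

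**Fact 2** [15]. An attracting set has a smooth Lyapunov function $V\ge0$ that is proper on the basin, vanishes exactly on the set, and has strictly negative derivative along the flow elsewhere in the basin. Consequently, given a neighborhood of the set and a compact subset of its basin, every sufficiently $C^0$-close field has an attracting set in that neighborhood whose basin contains that compact subset.

**Fact 3.** Arbitrarily near a generic 2-fold point with $\partial_k\chi_1\,\partial_k\chi_2<0$, there are parameters with a small, exponentially stable periodic orbit [11, Sec. 8.4]. Arbitrarily near a generic 3-fold point, there are parameters with a small strange attractor [12]–[14].

To match Fact 3 with its sources, restrict to a center manifold, as in [13], and to $n$ parameters for which the submersion is a local diffeomorphism. Condition 1 makes this choice of parameters possible. The normal forms are

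$$\ddot y=\nu_1+\nu_2y+y^2+\kappa y\dot y+\cdots,\qquad \dddot y=\nu_1+\nu_2\dot y+\nu_3\ddot y+y^2+\kappa y\dot y+\cdots.$$

Condition 1 says that the coefficients of $y^2$ and $y\dot y$ are nonzero. Condition 2 says that the $\nu_j$ are local coordinates on the parameter space. For $n=2$, our sign condition is $\kappa<0$, which is the Bogdanov–Takens case with a stable cycle.

The definition of a generic point is independent of coordinates. Indeed, a coordinate change alters the Jacobian by a conjugation and by a term linear in the field, and the field vanishes to second order along $k$. Block triangularity shows that genericity can be checked on a parameter-dependent invariant manifold whose transverse eigenvalues have negative real part. By the implicit function theorem, generic points persist under $C^2$-small perturbations of the family.

### Proof of Lemma 1

At $\varepsilon=\eta=0$, the points $((Q,0),I)$ form a manifold $\mathcal M_0$ of equilibria. Since $p\ge1$, we have $\delta A=-\delta M$ there. With $P=W_1W_1^\top$, the transverse linearization is

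$$\delta P'=-2\,\delta M,\qquad \tau\,\delta M'=\delta P-3\,\delta M,\qquad \delta W_2'=\delta W_2(C_2-I). \tag{8}$$

The roots of $\tau\lambda^2+3\lambda+2$ have negative real part for every $\tau>0$, so Fact 1 applies. It also applies within the invariant subspace $W_2=0$, so the slow manifold lies in that subspace. Parametrize the manifold by the orthogonal polar factor $Q$ of $W_1$, and write its flow as $Q'=SQ$ with $S$ skew.

When $\varepsilon=0$, every point $((\Lambda Q,0),I)$ is an equilibrium, so these points form the slow manifold. Hence $M=I-\varepsilon\tilde Z$ with $\tilde Z$ smooth. This division costs one derivative, which we allow for in Fact 1.

From (1),
$$W'W^\top=(\tau M'+\Lambda M\Lambda)A^{-1}-WW^\top.$$
Subtracting the transpose gives the exact identity

$$W'W^\top-WW'^\top-\tau[M',A^{-1}]=[\Lambda M\Lambda,A^{-1}]. \tag{9}$$

(A related cancellation appears in [4, Lemma 2].) On the slow manifold, the left side is a linear function $\mathcal T(S)$, which equals $2S$ at $\varepsilon=\eta=0$. Thus $\mathcal T$ is smoothly invertible on skew matrices for small parameters.

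Put $q=p+1$. Summing the geometric series gives $A=(I-(-M_{\rm d}^{-1}M_{\rm o})^q)M^{-1}$. Therefore

$$A^{-1}=M+\varepsilon^q\Phi,\qquad \Lambda M\Lambda=M-\eta\Psi,$$

where $\Phi,\Psi$ are smooth and equal $\tilde Z_{\rm o}^q$ and $L$ at $\varepsilon=\eta=0$. For $p=\infty$, take $\Phi=0$. The right side of (9) is

$$-\varepsilon\Big(\eta\big([\tilde Z,\Psi]+\varepsilon^{q-1}[\Psi,\Phi]\big)+\varepsilon^q[\tilde Z,\Phi]\Big).$$

Applying $\mathcal T^{-1}$ proves (3), once we know that $\tilde Z=Z$ at $\varepsilon=\eta=0$.

For this, set $\eta=0$. The formula just obtained gives $S=O(\varepsilon^2)$, and hence $W_1'=O(\varepsilon^2)$. The first equation of (1) then yields

$$M=A^{-1}+O(\varepsilon^2)=W_1(I-\varepsilon H)W_1^{-1}+O(\varepsilon^2)=I-\varepsilon Z+O(\varepsilon^2).\qquad\blacksquare$$

### Proof of Theorem 1

For simple $H$, the map $Q\mapsto QHQ^\top$ is a local diffeomorphism onto the matrices with that spectrum. The points of Lemma 4 therefore lift to $\mathbb O_K$.

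For (a), Fact 3 gives an exponentially stable periodic orbit of (4). It persists when we perturb $L$ to be simple. By Lemma 1, the rescaled slow field tends to (4) in $C^1$, so the orbit persists on the slow manifold for small $\varepsilon$. It is exponentially stable in the full state space by Fact 1, and consequently persists under small changes of $(C,\Lambda)$.

For (b), first add a small fixed diagonal matrix to $L$ so that it is simple near the 3-fold point. The point persists. It persists again on the slow manifold for all small $\varepsilon$, because the convergence in Lemma 1 holds in $C^2$ jointly in states and parameters. It is then a generic 3-fold point of the analytic family (1), and Fact 3 applies. The stable set of the resulting attractor has interior in the full space, because all directions transverse to the center manifold contract.

Both attractors can be taken close to a point with $Z_{\rm o}\ne0$. The last assertions follow from the formula for $M$ in Lemma 1. $\blacksquare$

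### Proof of Lemma 2

Put $P=WW^\top$ and $R=W_2(I-C_2)W_2^\top$, so that $0\preceq R\preceq\zeta P$. Then

$$P'=A(P-R)+(P-R)A-2P,\qquad \tau M'=A(P-R)A-M.$$

With $R=0$, this system has the exponentially stable equilibrium $(I,I)$, as in (8). A quadratic Lyapunov function gives the following for sufficiently small $r,\zeta>0$. If $\|P(0)-I\|<r$ and $M(0)=I$, then $(P,M)$ stays in a prescribed small neighborhood of $(I,I)$, and converges to $(I,I)$ if $R\to0$. Choose the neighborhood so that $\|M-I\|<\delta$ and $P^{-1}A+AP^{-1}\succeq I$ on it.

Let $\mathcal E$ be the event that $\|P(0)-I\|<r$ and $\det W_1(0)\ne0$. Since $\mathbb E\|P(0)-I\|^2=K(K+1)/N$, it has probability at least $1-\delta$ for large $N$.

On $\mathcal E$, the equation $W_1'=(A-I)W_1$ keeps $W_1$ invertible. The function
$$U=\log\det P-\log\det(W_1W_1^\top)$$
is nonnegative and satisfies

$$U'=-\operatorname{Tr}\big((P^{-1}A+AP^{-1})R\big)\le-\operatorname{Tr}R.$$

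Thus $\operatorname{Tr}R$ is integrable. Its derivative is bounded, so $R\to0$. It follows that $W_2\to0$ and $(P,M)\to(I,I)$. The solution approaches $\mathcal M_0$ and, by Fact 1, converges to a point of it.

Right multiplication of $W_1$ by an orthogonal matrix preserves the dynamics, the initial law, and $\mathcal E$. The conditional law of $Q_\infty$ is therefore Haar. $\blacksquare$

### Transferring Basins to the Network

**Lemma 5.** *Let a smooth field $g$ on $\mathbb O_K$ have an attracting set with neighborhood $\mathcal U$ and with basin of Haar measure $b$. For wide, nearly isotropic inputs, there is $r>0$ with the following property. Suppose $0<\varepsilon,\eta<r$ and some positive multiple of the field (3) is within $r$ of $g$ in $C^0$. Then the network has an attracting set in the part of the slow manifold over $\mathcal U$. Its basin contains a compact set of standard initial states of probability at least $b-\delta$, along whose orbits $\|M-I\|<\delta$.*

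*Proof.* Apply Lemma 2 with tolerance $\delta/2$. By inner regularity, there is a compact set $\mathcal K\subset\mathcal E$ of probability at least $b-\delta$ on which $Q_\infty$ lies in the given basin.

At $\varepsilon=\eta=0$, the orbits from $\mathcal K$ enter any prescribed neighborhood of $\mathcal M_0$ by a common finite time. Their asymptotic phases form a compact subset of the basin. By continuous dependence and Fact 1, for small $\varepsilon,\eta$ the phases remain in a fixed, slightly larger compact subset of the basin, and $\|M-I\|<\delta$ at all times.

Now apply Fact 2 on the slow manifold. By Fact 1, the resulting set is also attracting in the full space, and it attracts $\mathcal K$. $\blacksquare$

### Proof of Theorem 2

As in the proof of Theorem 1, fix simple $4\times4$ matrices $H_*,L_*$ for which (4) has a stable periodic orbit $\mathcal O$ on which $Z_{\rm o}\ne0$. Let $\pi_0>0$ be the Haar measure of its basin.

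Divide the neurons into $m=\lfloor K/4\rfloor$ blocks of four, followed by at most three blocks of one. On each block of four, let $H$ equal $H_*$ plus a scalar matrix. Choose these shifts and the remaining entries so that the spectra of the blocks lie in disjoint increasing intervals. Set $L=L_0+\beta L_1$, where $L_0$ equals $L_*$ on each block of four and zero elsewhere, and $L_1=jI$ on the $j$th block. Then $H$ is simple, and so is $L$ for large $\beta$.

After division by $\beta$, the reduced flow is

$$\dot Q=-[Z,L_1]Q-\beta^{-1}[Z,L_0+Z_{\rm o}^2]Q. \tag{10}$$

The first term is the gradient of $\operatorname{Tr}(ZL_1)$. Its critical manifolds are given by $[Z,L_1]=0$. Their transverse eigenvalues are $-(h-\tilde h)(j-\tilde\jmath)\ne0$, where $h$ and $\tilde h$ are eigenvalues of $Z$ in different blocks $j$ and $\tilde\jmath$. All of these are negative exactly on the group $\mathcal B$ of block-diagonal orthogonal matrices.

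Hence almost every orbit of the gradient flow converges to a point of $\mathcal B$. This flow commutes with left multiplication by $\mathcal B$, so a Haar initial point has a Haar limit in $\mathcal B$. In particular, the blocks of the limit are independent.

The group $\mathcal B$ is invariant under (10) for every $\beta$. Scalar shifts of $H$ and $L$ do not change (4), so the flow on $\mathcal B$ consists of $m$ uncoupled copies of the four-neuron flow, up to a time change. Let $\mathcal A\subset\mathcal B$ be the set on which at least one block lies on $\mathcal O$. This is an attracting set in $\mathcal B$, with basin of measure $1-(1-\pi_0)^m$. Neither the vector field nor $Z_{\rm o}$ vanishes on it.

Apply Fact 1 with parameter $1/\beta$. For large $\beta$, the set $\mathcal A$ is attracting in $\mathbb O_K$. By continuity of the asymptotic phase, its basin eventually contains any compact set whose gradient-flow limits lie in its basin within $\mathcal B$. Put $c=\pi_0/7$. Since $m\ge K/7$, we have $(1-\pi_0)^m<e^{-cK}$. We can therefore fix $\beta$ so that the basin of $\mathcal A$ has measure $b>1-e^{-cK}$.

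Choose a compact neighborhood $\mathcal U$ of $\mathcal A$ on which neither the reduced field nor $Z_{\rm o}$ vanishes. Apply Lemma 5 with tolerance smaller than both $\delta$ and $b-(1-e^{-cK})$. For small $\varepsilon$, the resulting attracting set contains no equilibrium and has $W_2=0$ and $M_{\rm o}\ne0$. Its basin contains a compact set of initial states of probability strictly greater than $1-e^{-cK}$. Since the limit of a convergent orbit is an equilibrium, (a) follows.

Part (b) is Theorem 3(a) with $p=\infty$. $\blacksquare$

### Proof of Theorem 3

(a) Divide the field (3) by $\varepsilon\eta/2$. For small $r$, the result is $C^1$-close to Brockett's field $-[Z,L]Q$. For simple $H,L$, this is the gradient of a Morse function, whose local maxima are the signed permutation matrices that order $H$ like $L$ [8]. They are hyperbolic sinks, and their basins together have full measure.

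Choose a small neighborhood of each sink that, for every $C^1$-close field, is attracted to a single equilibrium. The PCA fixed points solve (1) for every $p$. They lie on the slow manifold, and their polar factors are exactly these signed permutation matrices. They are therefore the continued sinks, and Lemma 5 completes the proof.

(b) First take $H=\operatorname{diag}(0,\dots,0,1)$ and consider $\dot Q=-[Z,Z_{\rm o}^q]Q$, with $q=p+1$. Then $Z=vv^\top$, where $v$ is the last column of $Q$. Put $a_i=v_i^2$. Since $[Z,Z_{\rm o}^q]=[Z_{\rm d},Z_{\rm o}^q]$,

$$\dot a_i=2\sum_{j\ne i}Z_{ij}(Z_{\rm o}^q)_{ij}\,(a_j-a_i).$$

The coefficient $Z_{ij}(Z_{\rm o}^q)_{ij}$ is a sum over closed walks of length $q+1$ in the complete graph that start with the step $i\to j$. Each walk contributes the product of the $a$'s at its vertices. Such walks exist because $K\ge3$, so every coefficient is at least $(\min_i a_i)^{q+1}$.

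It follows that $\min_i a_i$ is nondecreasing and $\max_i a_i$ is nonincreasing. If initially all $a_i>0$, the coefficients stay bounded below and $a_i\to1/K$. Thus
$$\{Q:Q_{iK}^2=1/K\text{ for all }i\}$$
is an attracting set with a basin of full measure, and $Z_{\rm o}\ne0$ on it.

By Fact 2, we may perturb $H$ to be simple and retain a nearby attracting set whose basin has measure at least $1-\delta/2$. For $\eta\le r\varepsilon^q$ and small $r$, the field (3) divided by $\varepsilon^{q+1}/2$ is $C^0$-close to this perturbed field. Apply Lemma 5 with tolerance $\delta/2$. The conclusions follow because, on the slow manifold, $F=(Q,0)+o(1)$ and $M_{\rm o}=-\varepsilon(Z_{\rm o}+o(1))$. $\blacksquare$

### Proof of Theorem 4

We use the standard Lyapunov argument for stochastic approximation; see [16]. Let $\mathcal K$ be the compact set of initial states from the proof of Theorem 2. Let $V$ be a Lyapunov function for the network's attracting set, with $V\le v$ on $\mathcal K$. Modify $V$ outside $\{V\le v+1\}$ so that it exceeds $v+1$ there and is constant outside a compact set.

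Write the iteration as $\theta_{t+1}=\theta_t+\alpha_tg_t$, and stop it when $V>v+1$. Before stopping, $g_t$ has a uniformly bounded conditional second moment, and its conditional mean is the vector field $f(\theta_t)$ of (1). Taylor's formula gives

$$V(\theta_{t+1})-V(\theta_t)=\alpha_t\nabla V\cdot f+\alpha_t\nabla V\cdot(g_t-f)+O(\alpha_t^2\|g_t\|^2).$$

The first term is nonpositive. The second terms sum to a martingale of variance $O(a)$, and the remainders have expected absolute sum $O(a)$. By Doob's and Markov's inequalities, an orbit starting in $\mathcal K$ is stopped with probability $O(a)$. Choose $a$ so that the probability of starting in $\mathcal K$ and never stopping is at least $1-e^{-cK}$.

On this event, the martingale and the sum of remainders converge almost surely. Hence $V(\theta_t)$ converges and $\sum\alpha_t|\nabla V\cdot f|<\infty$. Since $\sum\alpha_t=\infty$, the limit of $V$ is zero. The iterates therefore approach the attracting set, which gives the assertions about $W_2$ and $M_{\rm o}$.

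The martingale $\sum\alpha_t(g_t-f)$ also converges. A limit of $\theta_t$ would thus have to be a zero of $f$, and the attracting set contains none. $\blacksquare$

### Proof of Lemma 3

Write
$$\Omega=[Z_{\rm o},L]+[Z_{\rm d},Z_{\rm o}^2].$$
On $\mathcal Z$, no entry joins the two sites of a pair, so $Z_{\rm d}=\operatorname{diag}(d_a)$. Thus $\Omega$ is block diagonal, with $\Omega_{ab}=\sqrt{z_f}\,\gamma_{ab}$ on an edge. This proves invariance and gives
$$\dot w_f=[Z,\Omega]_{aa}=-2z_f\gamma_{ab}.$$

At an equilibrium in $\mathcal Z$ we have $\Omega=0$, so the linearization is $\delta Z\mapsto[Z,\delta\Omega]$. The transverse space is the sum of the rectangular blocks joining two different edges or unmatched sites. Each rectangular block is invariant under the linearization. Indeed, $Z,Z_{\rm d},Z_{\rm o},L$ are block diagonal, and $\delta Z_{\rm d}$ lies in the same rectangular block as $\delta Z$.

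At $w=0$, these transverse operators are diagonal. An entry $(a,b)$ joining different groups has eigenvalue $(h_a-h_b)\gamma_{ab}<0$. An entry joining the two sites of a pair has eigenvalue zero. Only the latter entries need further attention.

Let $a<b$ be the sites of a pair, lying on edges $f$ and $f'$, respectively. The corresponding rectangular block has dimension four, and its other three eigenvalues remain in the open left half-plane for small $w$. Since $l_a=l_b$, $d_a=d_b$, and $e_a=-e_b$, we have exactly

$$\delta\Omega_{ab}=[\delta Z_{\rm d},Z_{\rm o}^2]_{ab}=\big((Z_{\rm o}^2)_{bb}-(Z_{\rm o}^2)_{aa}\big)\delta Z_{ab}=(z_{f'}-z_f)\,\delta Z_{ab}.$$

Expand the determinant of $\delta Z\mapsto\delta\Omega$ along this row, and multiply by the determinant of $\delta\Omega\mapsto[Z,\delta\Omega]$. Dividing by the product of the other three eigenvalues shows that the remaining eigenvalue is

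$$(h_a-h_b)(z_{f'}-z_f)(1+o(1))\qquad\text{as }w\to0.$$

It is negative when $z_{f'}>z_f$. All the estimates are locally uniform in the parameters. $\blacksquare$

### Proof of Lemma 4

Start with Table I. For larger $K$, append unmatched single neurons with increasing $h_a$. If their $l_a$ increase fast enough, all the new $\gamma_{ab}$ with $a<b$ are positive, and (5) is unchanged.

*Reduction to $w=0$.* The equilibria of (5) are parametrized by $(w,\xi)$, through $\mu=G(w,\xi)$. Their Jacobian is
$$J=\operatorname{diag}(z)\,\partial G.$$
Since varying $\mu$ moves the field in every direction, condition 2 reduces to surjectivity of the derivative of $(w,\xi)\mapsto(\chi_1,\dots,\chi_n)$ computed from $J$. We may also compute $\partial_k\chi_j$ from $J$. The additional term in the Jacobian away from equilibrium is proportional to $G-\mu$, whose derivative along $k$ is zero.

Set $w_f=\rho u_f/\Delta_f$. Then $J/\rho$ extends smoothly to $\rho=0$, where it equals $\operatorname{diag}(u)B(\xi)$. Denote the characteristic coefficients of this last matrix by $\bar\chi_j(u,\xi)$. In each example, $B(0)$ has rank $n-1$, and we write $k$ for a vector spanning its kernel. It suffices to find a positive vector $u^*$ such that:

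- $\bar\chi(u^*,0)=0$, and $\bar\chi$ is a submersion there;
- $\nabla_u\bar\chi_{n-1}\cdot(\Delta_fk_f)_f\ne0$ at that point;
- $\partial_k\det\partial G\ne0$ at $w=0$, $\xi=0$;
- $u_2^*$ is strictly the largest entry of $u^*$.

To see this, apply the implicit function theorem. For small $\rho>0$ it gives an equilibrium with nilpotent $J$ of rank $n-1$ that satisfies condition 2, and whose kernel vector tends to $k$. The second item gives $\partial_k\chi_{n-1}\ne0$, with the same sign. The third gives $\partial_k\chi_n\ne0$, because
$$\chi_n=(-1)^n\Big(\prod_fz_f\Big)\det\partial G$$
and the determinant vanishes at the equilibrium. The fourth, together with Table I, allows us to apply Lemma 3. Finally, $z_f>0$ implies $Z_{\rm o}\ne0$.

*Four neurons.* By (6), $\det B(\xi)=4\xi$ and $k=(-1,4)$. Also $\Delta=(\frac65,\frac65)$ at $\xi=0$, and

$$\bar\chi_1(u,0)=-\tfrac{16}5u_1+\tfrac45u_2,\qquad \bar\chi_2=4\xi u_1u_2.$$

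These vanish submersively at $u^*=(1,4)$, $\xi=0$. Moreover,
$$\nabla_u\bar\chi_1\cdot(\Delta_fk_f)_f=\tfrac65\cdot\tfrac{32}5>0.$$

At $\xi=0$ we have $G_1+G_2=-(w_2-w_1)^2$. Hence
$$\det\partial G=-8(w_2-w_1)+O(\|w\|^2),$$
whose derivative along $k$ is $-40$. Thus $\partial_k\chi_1>0>\partial_k\chi_2$, as required.

*Six neurons.* By (7), $\det B(\xi)=\frac65\xi$. At $\xi=0$,

$$k=(-7,28,4)^\top,\qquad \operatorname{adj}B=\tfrac25\,k\,\ell^\top,\qquad \ell=(10,1,8)^\top,\qquad \Delta=(\tfrac65,30,\tfrac32).$$

The characteristic coefficients are

$$\bar\chi_1(u,0)=-\tfrac{16}5u_1+4u_2-\tfrac72u_3,$$

$$\bar\chi_2(u,0)=\tfrac{64}5u_1u_2+\tfrac{56}5u_1u_3-28u_2u_3,\qquad \bar\chi_3=-\tfrac65\,\xi\,u_1u_2u_3.$$

They vanish at $\xi=0$ and

$$u^*=\Big(\frac{5\sqrt2}{8},\ \frac{1+\sqrt2}{2},\ \frac47\Big),$$

whose second entry is the largest. At this point,

$$\nabla_u\bar\chi_2=\Big(\tfrac{32}5(2+\sqrt2),\ 8\sqrt2-16,\ -14-7\sqrt2\Big).$$

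This vector has signs $(+,-,-)$, whereas $\nabla_u\bar\chi_1$ has signs $(-,+,-)$, so the two are independent. Since $\nabla_u\bar\chi_3=0$ and $\partial_\xi\bar\chi_3\ne0$, the map $\bar\chi$ is a submersion.

The vector $(\Delta_fk_f)_f$ has signs $(-,+,+)$, so its inner product with $\nabla_u\bar\chi_2$ is negative. Finally, $G^{(2)}(k)=(\frac{245}2,-\frac{135}2,256)^\top$, and Jacobi's formula gives

$$\partial_k\det\partial G=\tfrac45\,\ell^\top G^{(2)}(k)=\tfrac45\cdot\tfrac{6411}2\ne0.\qquad\blacksquare$$
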